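\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SSp}{\mathbb{W}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\fmin}{\underline{f}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}

\title{On the Convergence of Sigmoidal Neural Networks:\\ Why Overparameterized Gradient Flows Do Not Escape to Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Oliveira, Jatkar and Sontag showed that, for any proper real analytic cost, the gradient flow of a linear neural network converges from every initialization, and that with one hidden layer its limit is almost always critical for the original cost. They proposed an extension to sigmoidal activations and examined one example with two parameters. This paper proves the extension in all dimensions. For a nonlinear first layer followed by any number of linear layers, of arbitrary widths, we show that every solution has finite length and converges. With orthogonal inputs this holds for each tame activation of polynomial growth that has a positive derivative and a zero, however fast it saturates, and it fails for each such activation without a zero. For a broad class of unbounded activations, linearly independent inputs suffice. With one hidden layer of width $k$ and a cost on $m\times n$ matrices, the initializations that miss the critical set of the cost have codimension at least $k-\min(m,n)+1$. Finally, we show by example that correlated inputs or a second sigmoidal layer can make solutions diverge.
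\end{abstract}

\section{Introduction}

Neural networks are trained by running gradient methods on costs that are neither convex nor proper. Any explanation of why this works must account for two things: the parameters do not drift to infinity, and they do not stop at a spurious critical point.

For linear activations the first question is well understood. A matrix-valued conservation law bounds the weights in terms of their product, so every solution of the gradient flow converges \cite{chitour,bah,joszli}. Convergence is also known for linear convolutional networks \cite{diederen}, and the conserved quantities yield exponential rates under conditions on the initialization \cite{min,zhang}. De Oliveira, Jatkar and Sontag \cite{ojs}, building on \cite{oss}, showed that these properties depend very little on the cost. For every proper real analytic $f$, all solutions converge at every depth \cite[Theorem 3]{ojs}. With a single hidden layer, almost all of them converge to a critical point of $f$ \cite[Theorem 4]{ojs}. Their paper closes by proposing an extension to sigmoidal networks, supported by an example with one neuron and a scalar quadratic cost.

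A nonlinear activation destroys the matrix conservation law, and boundedness becomes the main obstacle. The general result available is a dichotomy: a solution either converges or diverges to infinity, and both cases occur \cite{kranz}. Divergence has been excluded, or global convergence proved, by taking the network very wide \cite{du,chizat,petit} or by choosing the initialization \cite{chatterjee}. For ReLU networks on orthogonal or nearly orthogonal inputs there are guarantees for the square loss under small or random initialization \cite{boursier,dana}. For sigmoids and arbitrary initializations, the closest result we know is that of Josz and Li \cite{joszli}, who prove boundedness for one sample and one neuron per layer.

This paper extends both theorems of \cite{ojs} to networks whose first hidden layer is nonlinear. The cost may be nonconvex, the output may be a vector, and the activation may be $\tanh$, $\arctan$, $\operatorname{erf}$, or the sigmoid $z/\sqrt{1+z^2}$ considered in \cite{ojs}. Convergence requires nothing of the widths or of the initialization. Within a large class of increasing activations we obtain an exact criterion: with orthogonal inputs, all solutions converge for all proper analytic costs if and only if the activation changes sign. We also replace the measure-zero conclusion of \cite[Theorem 4]{ojs} by a codimension that grows with the width.

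Section \ref{sec:main} defines the problem, describes the invariant that survives the nonlinearity, and states the two main theorems. Section \ref{sec:escape} presents the estimates that rule out escape to infinity. Section \ref{sec:limits} gives counterexamples that delimit the result, and Section \ref{sec:conclusion} concludes. The main text sketches each argument, and the Appendix contains the complete proofs.

\section{Overparameterization and nonlinear neural networks}
\label{sec:main}

Let $\SSp\subseteq\R^{m\times n}$ be open. Throughout, $f:\SSp\to\R$ is real analytic, proper and bounded below, so its sublevel sets are compact. We write $\fmin$ for its minimum. Inner products and norms are those of Frobenius, scalar functions act on matrices entrywise, and $\odot$ is the entrywise product.

Fix a matrix of inputs $X\in\R^{d\times n}$ of rank $n$ and put $\Gamma:=X^\top X$. The inputs are \emph{orthogonal} if $\Gamma$ is diagonal. Fix also a depth $N\ge2$ and widths $k_1,\dots,k_{N-1}\ge1$, with $k_0=d$ and $k_N=m$. For $W=(W_1,\dots,W_N)$ with $W_i\in\R^{k_i\times k_{i-1}}$, define
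\begin{equation}
\bfW(W):=W_N\cdots W_2\,\sigma(W_1X),\qquad g(W):=f(\bfW(W)).
\end{equation}
The domain of $g$ is $\Omega:=\{W\mid \bfW(W)\in\SSp\}$. The problem studied in \cite{ojs} is the case $X=I$, $\sigma(z)=z$, $m=n$ and $k_1=\dots=k_{N-1}>n$. With the abbreviations
\[
Z:=W_1X,\qquad H:=\sigma(Z),\qquad A:=W_N\cdots W_2,\qquad G:=\nabla f(\bfW),
\]
the gradient flow $\dot W=-\nabla g(W)$ reads
\begin{equation}
\label{eq:flow}
\begin{aligned}
\dot W_1&=-\big(\sigma'(Z)\odot (A^\top G)\big)X^\top,\\
\dot W_i&=-(W_N\cdots W_{i+1})^\top G\,(W_{i-1}\cdots W_2H)^\top,\qquad 2\le i\le N,
\end{aligned}
\end{equation}
where empty products are identity matrices.

We need activations that do not oscillate at infinity. Call a set or a function \emph{tame} if it is definable in the Pfaffian closure of the structure $\R_{\mathrm{an}}$, which is o-minimal \cite{speissegger}. Polynomials, $\exp$, $\log$ and restrictions of analytic functions to compact boxes are tame. Tameness is preserved by algebraic operations, composition, differentiation, and taking antiderivatives of continuous functions of one variable.

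\begin{definition}
An activation $\sigma:\R\to\R$ is \emph{admissible} if it is tame and $C^2$, satisfies $\sigma'>0$ everywhere, and $|\sigma|$ is bounded by a polynomial. For large $|z|$ we write $\rho(z):=z\sigma'(z)/\sigma(z)$.
\end{definition}

No positive lower bound on $\sigma'$ is imposed. The linear layers keep their usual invariants, while the nonlinear layer keeps a scalar one when the inputs are orthogonal.

\begin{definition}
For $2\le i\le N-1$ let $\mathcal C_i:=W_iW_i^\top-W_{i+1}^\top W_{i+1}$. If the inputs are orthogonal and $\sigma(z_0)=0$, let
\[
\Psi(z):=\int_{z_0}^z\frac{\dd\zeta}{\sigma'(\zeta)},\qquad
\Phi(z):=\int_{z_0}^z\frac{\sigma(\zeta)}{\sigma'(\zeta)}\,\dd\zeta,\qquad
\mathcal C_1:=\|W_2\|^2-2\sum_{j,i}\frac{\Phi(Z_{ji})}{\Gamma_{ii}}.
\]
\end{definition}

\begin{proposition}
\label{prop:inv}
The matrices $\mathcal C_2,\dots,\mathcal C_{N-1}$ are constant along solutions of \eqref{eq:flow}. If the inputs are orthogonal and $\sigma$ has a zero, then $\mathcal C_1$ is constant as well, and
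\begin{equation}
\label{eq:mirror}
\ddt\Psi(Z)=-A^\top G\,\Gamma .
\end{equation}
\end{proposition}

These identities follow by differentiation and are not new. The matrix invariants are classical \cite{chitour,bah}. A conserved quantity of the form $\mathcal C_1$ appears in \cite{zhao}, and the sigmoidal invariant of \cite{ojs} is an instance of it. However, $\mathcal C_1$ alone does not give boundedness. It allows the outgoing weights of several saturating neurons to grow while their contributions to $\bfW$ cancel. Our main result says that no solution behaves in this way.

\begin{theorem}
\label{thm:conv}
Let $\sigma$ be admissible, and assume that one of the following holds:
\begin{itemize}
\item[\textup{(A)}] the inputs are orthogonal and $\sigma$ has a zero;
\item[\textup{(B)}] $\sigma(\R)=\R$ and $\rho(-z)/\rho(z)\to1$ as $z\to\infty$.
\end{itemize}
Then, for every depth, all widths and every initialization in $\Omega$, the solution of \eqref{eq:flow} exists for all $t\ge0$, has finite length, and converges to a critical point of $g$ in $\Omega$. The length is bounded uniformly over compact sets of initializations.
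\end{theorem}

Condition (A) covers all the sigmoids named in the introduction. Condition (B) allows arbitrary linearly independent inputs. It holds for every odd unbounded admissible activation, and for smooth leaky rectifiers such as $z/10+\log(1+e^z)$. The identity with $X=I$ satisfies both conditions, so \cite[Theorem 3]{ojs} is a special case.

The proof compares two rates. For the weights to reach a large norm $R$, the backpropagated gradient $A^\top G$ must have a time integral of size at least a constant times $R^3$. Under (A), identity \eqref{eq:mirror} expresses this integral through the total variation of $\Psi(Z)$, and the invariant confines $\Psi(Z)$ to a range of order $R^2$. The neurons would therefore have to move back and forth many times, more than a tame gradient flow permits. Section \ref{sec:escape} makes this precise.

Next we ask whether the limit is critical for $f$ itself. Let
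\[
\mathcal O:=\{W\in\Omega\mid \mathcal C_i\text{ has at least }k_{i+1}\text{ negative eigenvalues for }2\le i\le N-1\}.
\]
For a single hidden layer there is no condition, and $\mathcal O=\Omega$. For $N\ge3$ the set $\mathcal O$ is open and invariant. It contains every point at which the $k_{i+1}$-th singular value of $W_{i+1}$ exceeds $\|W_i\|$ for $2\le i\le N-1$. The use of such conditions to preserve rank goes back to \cite{chitour,min}.

\begin{theorem}
\label{thm:ae}
Assume the hypotheses of Theorem \ref{thm:conv}, and let $\nu:=k_1-\min(m,n)+1\ge1$. There is a countable union $\mathcal E$ of $C^1$ submanifolds of codimension at least $\nu$ such that every solution initialized in $\mathcal O\setminus\mathcal E$ converges to a point where $\nabla f(\bfW)=0$. In particular, for $N=2$ this is true for almost every initialization in $\Omega$.
\end{theorem}

Once Theorem \ref{thm:conv} is available, the proof follows the strict-saddle argument of \cite{ojs,oss} (see also \cite{lee}), with the addition that we count the unstable directions. The width condition cannot be weakened, because $\rank\bfW\le k_1$. The codimension $\nu$ is attained for $m=n=1$ and $\sigma(z)=z$, where the exceptional set can be a subspace of codimension $k_1$ \cite[Corollary 6]{ojs}.

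\begin{corollary}
\label{cor:opt}
In the setting of Theorem \ref{thm:ae}, suppose that every critical point of $f$ is a global minimizer. Then $g(W(t))\to\fmin$ for every initialization in $\mathcal O\setminus\mathcal E$. Suppose further that the minimizers have rank $\min(m,n)$ and that $\|\nabla f\|^2\ge\mu(f-\fmin)$ near them for some $\mu>0$. Then $g(W(t))-\fmin$ decays exponentially, with constants that depend on the initialization.
\end{corollary}

The rate comes from the fact that $\|\nabla g\|$ dominates a multiple of $\|\nabla f\|$ near a limit of full rank. As an example, consider a $\tanh$ network with $\min(m,n)$ hidden neurons, trained with the square loss on $n$ orthogonal inputs. It converges to weights that fit any prescribed targets in $\R^m$, from almost every initialization and at every scale.

\section{Analysis of escape to infinity}
\label{sec:escape}

Two estimates replace the missing matrix invariant. The first holds for every tame gradient system, and the second uses the compositional structure.

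\subsection{Near monotonicity of solutions}

For a scalar function $y$ on an interval $J$, define its \emph{backtracking} as
\[
b_J(y):=\min\Big\{\int_J\max(\dot y,0),\ \int_J\max(-\dot y,0)\Big\}.
\]
It vanishes exactly when $y$ is monotone, and it is unchanged by increasing reparameterizations. Moreover,
\begin{equation}
\label{eq:var}
\int_J|\dot y|=\Big|\int_J\dot y\Big|+2b_J(y).
\end{equation}

\begin{proposition}
\label{prop:mono}
Let $g$ be a tame $C^2$ function on an open set $O\subseteq\R^D$. There is a constant $C$, depending only on $g$, with the following properties. Let $R>0$, and let $x:[0,T]\to O$ solve $\dot x=-\nabla g(x)$ with $\|x(t)\|\le R$.
\begin{itemize}
\item[\textup{(i)}] The length of $x$ is at most $CR$.
\item[\textup{(ii)}] For each $\eps\in(0,1/2]$ there is a partition of $[0,T]$ into at most $\exp(C\log^2(1/\eps))$ intervals $J$ such that $\sum_J b_J(\langle a,x\rangle)\le C\eps R\|a\|$ for all $a\in\R^D$.
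\end{itemize}
\end{proposition}

Part (i) is known \cite{kurdyka,dacunto}. For (ii), we sort the points of the trajectory into classes on which the normalized velocity is nearly constant, using the quasi-convex decomposition of Kurdyka and Parusi\'nski \cite{kp}. Between two visits to a class of nearly maximal speed, the trajectory must be almost straight. We apply this observation repeatedly, halving the error each time.

The oscillation of tame gradient trajectories is the subject of \cite{kp} and of the recent preprints \cite{djk,nonosc}. We do not use those preprints. Proposition \ref{prop:mono} serves here as a tool, and we prove it directly in the uniform form that we need.

\subsection{Growth of the output layer}

\begin{proposition}
\label{prop:growth}
Let $\sigma$ be admissible and let $\mathcal K\subset\Omega$ be compact. There is a constant $C$ such that, if a solution of \eqref{eq:flow} starts in $\mathcal K$ and satisfies $\|W(t)\|\le R$ on $[0,T]$ with $R\ge1$, then
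\begin{equation}
\label{eq:growth}
\|W_N(T)\|^{2N}\le CR^{2N-2}+CR^{N-1}\int_0^T\|A^\top G\|\,\dd t .
\end{equation}
\end{proposition}

For $N=2$ this comes from the identity
\[
\ddt\tr\big((AA^\top)^2\big)=-4\tr\big(A\,(A^\top G)\,\bfW^\top\big).
\]
The hidden layer enters the right-hand side only through $\bfW$, which is bounded because $f$ is proper. Thus a quantity of degree four in $A$ changes at a rate of at most $C\|A\|\,\|A^\top G\|$. For larger $N$, the invariants $\mathcal C_i$ reduce the computation to the same form.

\section{Limits of the extension -- Three counterexamples}
\label{sec:limits}

Under (A), Theorem \ref{thm:conv} asks for a zero of the activation, orthogonal inputs, and a single nonlinear layer. None of the three can be dropped, even for the square loss and arbitrarily wide networks.

\begin{proposition}
\label{prop:counter}
In each of the following cases there are dimensions $m,n$ and a target $Y$ such that, for $f(\bfW)=\frac12\|\bfW-Y\|^2$, the gradient flow has an unbounded solution.
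\begin{itemize}
\item[\textup{(a)}] $N=2$, $X=I$, $\sigma$ is any admissible activation without a zero, and $k_1$ is arbitrary.
\item[\textup{(b)}] $N=2$, $X=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$, $\sigma=\tanh$, and $k_1$ is arbitrary.
\item[\textup{(c)}] The network is $\bfW=W_3\tanh(W_2\tanh(W_1))$, with any $k_1\ge1$ and $k_2\ge2$.
\end{itemize}
\end{proposition}

In each case we exhibit a nonempty closed forward-invariant set without equilibria. In (c) it comes from a target that can be approximated but not attained, which is the mechanism used in \cite{kranz}.

Part (a) and Theorem \ref{thm:conv} give the criterion announced in the introduction. \emph{An admissible activation makes every solution converge, for all costs considered here, all widths and all orthogonal inputs, if and only if it has a zero.} The logistic function fails this test, and it passes after any constant in $(0,1)$ is subtracted from it.

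\section{Conclusion}
\label{sec:conclusion}

We showed that the convergence guarantees of \cite{ojs} persist when the first hidden layer is nonlinear. For sign-changing sigmoids on orthogonal inputs, and for many unbounded activations on linearly independent inputs, every solution converges for every proper analytic cost that is bounded below. With one hidden layer of width at least $\min(m,n)$, the limit is critical for the original cost outside an exceptional set, and each additional neuron raises our bound on the codimension of that set by one.

Two questions are not settled here. For $N\ge3$, Theorem \ref{thm:ae} says nothing about initializations outside $\mathcal O$. Also, the divergent solutions that we construct for wide networks lie in proper invariant subspaces. Almost-everywhere convergence may therefore still hold for wide networks in the settings of Proposition \ref{prop:counter}.

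\appendix
\section{Proofs}

Any set defined from tame sets by a first-order formula is tame. A \emph{tame family} is the collection of fibers of one tame set over a space of parameters. We use three published facts. The first two are in \cite{dries}, and the third is the decomposition theorem of \cite{kp} in its form with parameters.
\begin{itemize}
\item[(F1)] For a tame family of maps from subsets of $\R$ to $\R^D$, there is an integer $K$ such that each domain splits into at most $K$ points and open intervals, on each of which the map is $C^1$ with monotone coordinates. In particular, a tame function on a half-line has a limit in $[-\infty,\infty]$ at infinity. Also, the members of a tame family of subsets of $\R$ have a bounded number of components.
\item[(F2)] From each member of a tame family of nonempty sets one can select a point that is a tame function of the parameter.
\item[(F3)] For a tame family of subsets of $\R^D$, there are constants $K_0$ and $M\ge1$ such that each member is a union of at most $K_0$ sets that are \emph{$M$-quasi-convex}. This means that any two points $x,x'$ of the set are joined inside it by an arc of length at most $M\|x-x'\|$.
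\end{itemize}

For $c\in\R$, the compact set $\{f\le c\}$ is covered by finitely many compact boxes contained in $\SSp$. Hence the restriction of $f$ to $\{f<c\}$ is tame, and so is the restriction of $g$ to the open set $\{g<c\}$. Given a compact set $\mathcal K\subset\Omega$, we take $c>\max_{\mathcal K}g$. Since $g$ does not increase along solutions, Proposition \ref{prop:mono} then applies with a single constant to all solutions that start in $\mathcal K$, and $\|\bfW\|$ is bounded uniformly along them.

The letter $C$ denotes constants that may change from line to line. The proofs of Propositions \ref{prop:mono} and \ref{prop:growth} do not use Theorems \ref{thm:conv} and \ref{thm:ae}.

\subsection{Proof of Proposition \ref{prop:inv}}

For $2\le i\le N-1$, equation \eqref{eq:flow} gives $\dot W_iW_i^\top=W_{i+1}^\top\dot W_{i+1}$. Adding the transpose yields $\dot{\mathcal C}_i=0$. For any inputs we also have
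\begin{equation}
\label{eq:W2}
\tfrac12\ddt\|W_2\|^2=-\langle G,\bfW\rangle=-\langle A^\top G,H\rangle .
\end{equation}
If $\Gamma$ is diagonal, then $\dot Z_{ji}=-\sigma'(Z_{ji})(A^\top G)_{ji}\Gamma_{ii}$, which is \eqref{eq:mirror}. Since $\Phi'=\sigma\Psi'$, the derivative of $\sum_{j,i}\Phi(Z_{ji})/\Gamma_{ii}$ equals $-\langle A^\top G,H\rangle$. Comparing with \eqref{eq:W2} gives $\dot{\mathcal C}_1=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:conv}}

Fix a compact set $\mathcal K\subset\Omega$. It suffices to show that the solutions starting in $\mathcal K$ are uniformly bounded on their maximal forward intervals of existence. Indeed, the sublevel sets of $g$ are closed in the parameter space, since they are preimages of compact sets. A bounded solution therefore stays in a compact subset of $\Omega$ and exists for all $t\ge0$. Proposition \ref{prop:mono}(i) bounds its length, so it converges, and the limit of a solution is an equilibrium.

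Suppose instead that, for arbitrarily large $R$, some solution starting in $\mathcal K$ reaches norm $R$. Let $T$ be the first time it does so. All constants and $o(\cdot)$ terms below refer to $R\to\infty$ and are uniform over such solutions. We will prove that
\begin{equation}
\label{eq:two}
\|W_1(T)\|^2\le C\|W_2(T)\|^2+o(R^2)
\qquad\text{and}\qquad
\int_0^T\|A^\top G\|\,\dd t=o(R^3).
\end{equation}

Under either hypothesis $\sigma$ is increasing and has a zero, so $\rho(z)>0$ for large $|z|$. By (F1), $\rho$ has a limit at each end of the line. Since $\rho=\dd\log|\sigma|/\dd\log|z|$, an infinite limit would contradict polynomial growth. Thus
\begin{equation}
\label{eq:rho}
0<\rho(z)\le C\quad\text{for all large }|z|.
\end{equation}

\begin{lemma}
\label{lem:A}
Under \textup{(A)}, the estimates \eqref{eq:two} hold.
\end{lemma}
\begin{proof}
We have $\Phi\ge0$, and we claim that for all $z\in\R$,
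\begin{equation}
\label{eq:scalar}
z^2\le C(1+\Phi(z)),\qquad |\Psi(z)|\le C(1+\Phi(z)),\qquad
\Psi'(z)\le C(2+|\Psi(z)|)\log^2(2+|\Psi(z)|).
\end{equation}
The first bound follows from \eqref{eq:rho}, because $\Phi'(z)=z/\rho(z)$ for large $|z|$. The second holds because $\Phi'=\sigma\Psi'$ and $|\sigma|$ is bounded away from zero for $|z-z_0|\ge1$. For the third, consider the function
\[
\frac{\Psi'}{(2+|\Psi|)\log^2(2+|\Psi|)}.
\]
It is positive, continuous and tame, and the substitution $u=\Psi(z)$ shows that it is integrable on $\R$. Its limits at $\pm\infty$ exist by (F1), so they are zero. Hence it is bounded.

Conservation of $\mathcal C_1$ gives $\Phi(Z_{ji})\le C(1+\|W_2\|^2)$ for every entry, and so $\|Z\|^2\le C(1+\|W_2\|^2)$. We can write
\[
W_1=Z\Gamma^{-1}X^\top+W_1(I-X\Gamma^{-1}X^\top),
\]
and the last term is constant by \eqref{eq:flow}. This proves the first estimate in \eqref{eq:two}.

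Now fix an entry $y=Z_{ji}$, which is a fixed linear function of $W$. By \eqref{eq:scalar}, on $[0,T]$ we have
\[
|\Psi(y)|\le CR^2,\qquad 0<\Psi'(y)\le CR^2\log^2R .
\]
The second bound implies $b_J(\Psi(y))\le CR^2(\log^2R)\,b_J(y)$ on every subinterval $J$. Take the partition of Proposition \ref{prop:mono}(ii) with $\eps=(\log R)^{-3}$. It has at most $\exp(C(\log\log R)^2)=o(R)$ intervals. Summing \eqref{eq:var} for $\Psi(y)$ over them gives
\[
\int_0^T\Big|\ddt\Psi(y)\Big|\,\dd t\le o(R)\cdot CR^2+CR^2\log^2R\cdot\frac{R}{\log^3R}=o(R^3).
\]
By \eqref{eq:mirror}, summing over the entries proves the second estimate.
\end{proof}

\begin{lemma}
\label{lem:B}
Under \textup{(B)}, the estimates \eqref{eq:two} hold.
\end{lemma}
\begin{proof}
Put $P:=\sigma'(Z)\odot(A^\top G)$. Then $P=-\dot W_1X\Gamma^{-1}$, so Proposition \ref{prop:mono}(i) gives
\begin{equation}
\label{eq:P}
\int_0^T\|P\|\,\dd t\le CR .
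\end{equation}
At either end of the line, let $\alpha$ and $\beta$ be the limits of $\rho$ and of $z\sigma''/\sigma'$. They exist by (F1). As $|\sigma|\to\infty$, l'H\^opital's rule gives $\alpha=1+\beta$. By \eqref{eq:rho}, $\beta$ is finite and $\beta\ge-1$. It follows that $1/\sigma'(z)\le C(1+|z|)^{3/2}$. Since $|Z_{ji}|\le\|X\|R$, inequality \eqref{eq:P} yields $\int_0^T\|A^\top G\|\,\dd t\le CR^{5/2}$. This is the second estimate in \eqref{eq:two}.

For the first estimate, let $\kappa:=\sigma/\sigma'$. We claim that
\begin{equation}
\label{eq:kappa}
\sup_{|z|\le\|X\|R}|z-\rho(R)\kappa(z)|=o(R).
\end{equation}
At both ends, $z\rho'/\rho=1+z\sigma''/\sigma'-\rho\to0$. Fix a small $\delta>0$. Integrating this relation and using (B), we find that $\rho(R)/\rho(z)\to1$ uniformly for $\delta R\le|z|\le\|X\|R$. On that range $\kappa(z)=z/\rho(z)$, so $z-\rho(R)\kappa(z)=o(R)$ there.

We also have $z\kappa'/\kappa\to1$, so at both ends $|\kappa|$ eventually increases to infinity with $|z|$. For large $R$, its maximum on $[-\delta R,\delta R]$ is therefore attained at an endpoint. This gives $|z-\rho(R)\kappa(z)|\le3\delta R$ on that interval. Since $\delta$ is arbitrary, \eqref{eq:kappa} follows.

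By \eqref{eq:flow} and \eqref{eq:W2},
\[
\ddt\big(\|W_1\|^2-\rho(R)\|W_2\|^2\big)=-2\big\langle Z-\rho(R)\kappa(Z),\,P\big\rangle .
\]
By \eqref{eq:P} and \eqref{eq:kappa}, the integral of the right-hand side over $[0,T]$ is $o(R^2)$. Since $0<\rho(R)\le C$, the first estimate follows.
\end{proof}

We can now finish the proof. Taking traces of the $\mathcal C_i$ shows that $\|W_i\|^2-\|W_N\|^2$ is constant for $i\ge2$. The first estimate in \eqref{eq:two} then gives
\[
R^2=\|W(T)\|^2\le C\|W_N(T)\|^2+o(R^2),
\]
so $\|W_N(T)\|\ge R/C$ for large $R$. Inserting this and the second estimate into \eqref{eq:growth}, we obtain
\[
R^{2N}\le CR^{2N-2}+o(R^{N+2}).
\]
Since $N+2\le2N$, this is false for large $R$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:ae}}

Write $k=k_1$ and $B:=W_N\cdots W_3$, with $B=I$ when $N=2$, so that $A=BW_2$. Let $\mathcal S$ be the set of critical points of $g$ at which $G\ne0$ and $\rank B=m$. The test directions in the next lemma are those of \cite{ojs}.

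\begin{lemma}
\label{lem:index}
At each point of $\mathcal S$, the Hessian of $g$ has at least $\nu$ negative eigenvalues.
\end{lemma}
\begin{proof}
Since $\rank X=n$ and $\sigma'>0$, the equation $\dot W_1=0$ gives $A^\top G=0$. Since $B^\top$ is injective, $\dot W_2=0$ gives $GH^\top=0$. So $(A,H)$ is a critical point of $F(A,H):=f(AH)$. The same rank conditions show that $W\mapsto(A,H)$ has a surjective differential. The Hessian of $g$ is thus the pullback of the Hessian of $F$ by a surjective linear map, and it suffices to treat $F$.

In the direction that changes $A$ by $M_2$ and $H$ by $M_1$, the second derivative of $F$ is
\begin{equation}
\label{eq:hess}
2\langle G,M_2M_1\rangle+\nabla^2f(\bfW)[AM_1+M_2H,\ AM_1+M_2H].
\end{equation}
Choose unit vectors $\psi\in\R^m$ and $\varphi\in\R^n$ with $\lambda:=\psi^\top G\varphi>0$.

From $GH^\top=0$ and $G\neq0$ we get $\rank H\le n-1$, so $\dim\ker H^\top\ge k-n+1$. For $\gamma\in\ker H^\top$ take $M_1=\gamma\varphi^\top$ and $M_2=-\tau\psi\gamma^\top$. Then $M_2H=0$, and \eqref{eq:hess} is at most $(C-2\tau\lambda)\|\gamma\|^2$, with $C$ independent of $\tau$ and $\gamma$. For large $\tau$, these directions form a negative definite subspace of dimension at least $k-n+1$.

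Likewise $\dim\ker A\ge k-m+1$. For $\gamma\in\ker A$ take $M_1=\tau\gamma\varphi^\top$ and $M_2=-\psi\gamma^\top$. Now $AM_1=0$, and the same bound gives a negative definite subspace of dimension at least $k-m+1$. The larger of the two lower bounds is $\nu$.
\end{proof}

We use the center-stable manifold theorem in the following form \cite[Theorem III.7]{shub}. Suppose that the derivative of a $C^1$ local diffeomorphism at a fixed point has exactly $\ell$ eigenvalues of modulus greater than one. Then there are an open neighborhood $\mathcal N$ of that point and an embedded $C^1$ disk $\mathcal D$ of codimension $\ell$ such that every point whose forward orbit stays in $\mathcal N$ lies in $\mathcal D$.

By Theorem \ref{thm:conv}, the time-one map $\Theta$ of \eqref{eq:flow} is defined on all of $\Omega$. It is a $C^1$ diffeomorphism onto an open subset of $\Omega$. At a point of $\mathcal S$ its derivative is $\exp(-\nabla^2g)$, so $\ell\ge\nu$ by Lemma \ref{lem:index}. Cover $\mathcal S$ by countably many of the resulting neighborhoods $\mathcal N_j$, with disks $\mathcal D_j$, and put
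\[
\mathcal E:=\bigcup_{j}\bigcup_{p\ge0}\Theta^{-p}(\mathcal D_j).
\]
A solution that converges to a point of $\mathcal S$ eventually stays in some $\mathcal N_j$, so it starts in $\mathcal E$.

Finally, take a solution starting in $\mathcal O\setminus\mathcal E$. By Theorem \ref{thm:conv} it converges to a critical point of $g$, which has the same invariants. For $2\le i\le N-1$, the quadratic form $\mathcal C_i$ is nonnegative on $\ker W_{i+1}$, so it has at most $\rank W_{i+1}$ negative eigenvalues. Hence $W_3,\dots,W_N$ have full row rank at the limit, and $\rank B=m$ there. The limit is not in $\mathcal S$, so $G=0$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:opt}}

The first claim is immediate from Theorem \ref{thm:ae}. For the second, consider the limit of the solution. If $\rank\bfW=m$ there, then $A^\top$ is injective, and $\|G\|\le C\|\dot W_1\|$ nearby. If $\rank\bfW=n$, then $W_{N-1}\cdots W_2H$ is injective, and $\|G\|\le C\|\dot W_N\|$ nearby. In both cases, for all large $t$,
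\[
\ddt(g-\fmin)=-\|\dot W\|^2\le-\frac{\mu}{C^2}(g-\fmin),
\]
which gives exponential decay. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:mono}}

We first reparameterize the solution so that its speed is at most one. We then compare its average velocity with its instantaneous speed, and finally construct the partition. We may assume that the solution is not constant, so that $g(x(t))$ is strictly decreasing. Let
\[
O_R:=\{x\in O\mid\|x\|<2R\},\qquad V_R:=g(O_R),
\]
and for $v\in V_R$ let
\[
\phi_R(v):=\inf\{\|\nabla g(x)\|\mid x\in O_R,\ g(x)=v\}.
\]
These objects are tame jointly with the parameter $R$. The first lemma is the argument of \cite{kurdyka,dacunto}.

\begin{lemma}
\label{lem:talweg}
We have $\int_{V_R}\dd v/\phi_R(v)\le CR$, with $C$ independent of $R$.
\end{lemma}
\begin{proof}
For $\delta>0$, use (F2) to select $\omega(v)\in O_R$, tamely in $(R,\delta,v)$, with $g(\omega(v))=v$ and $\|\nabla g(\omega(v))\|\le\phi_R(v)+\delta$. By (F1), $V_R$ splits into at most $K$ points and intervals on which $\omega$ is $C^1$ with monotone coordinates, where $K$ is independent of $R$ and $\delta$. Thus $\int_{V_R}\|\omega'\|\le4DKR$. Differentiating $g(\omega(v))=v$ gives $1\le(\phi_R+\delta)\|\omega'\|$. Divide by $\phi_R+\delta$, integrate, and let $\delta\downarrow0$.
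\end{proof}

In particular, $\phi_R$ does not vanish on any interval. Let $V_R'$ be the set of real numbers near which $\phi_R$ is defined, positive and continuous. By (F1), $V_R\setminus V_R'$ is finite. Put $O_R':=\{x\in O_R\mid g(x)\in V_R'\}$, and define on $O_R$
\[
h(x):=\int_{V_R\cap[g(x),\infty)}\frac{\dd v}{\phi_R(v)},\qquad
q(x):=\begin{cases}-\phi_R(g(x))\,\dfrac{\nabla g(x)}{\|\nabla g(x)\|^2},&x\in O_R',\\[2mm] 0,&x\notin O_R'.\end{cases}
\]
Then $0\le h\le CR$ and $\|q\|\le1$, and $q$ is tame jointly in $(R,x)$. On the open set $O_R'$, the function $h$ is $C^1$ with $\nabla h=q/\|q\|^2$. We will not need $h$ to be tame.

The function $s=h(x(t))$ is continuous and strictly increasing, and $\dot s=\|\nabla g\|^2/\phi_R(g)$ except at finitely many times. Taking $s$ as the parameter gives a continuous curve $\xi$ on an interval $I_0$ of length $|I_0|\le CR$. Outside a finite set it satisfies
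\[
\xi'(s)=u(s):=q(\xi(s)).
\]
Hence $\xi$ is $1$-Lipschitz, which proves (i). For a nondegenerate interval $J\subseteq I_0$, write $\bar u_J$ for the mean of $u$ on $J$.

\begin{lemma}
\label{lem:classes}
There are constants $C$ and $M$, depending only on $g$, with the following property. For each $\eta\in(0,1)$, the points of $I_0$ can be divided into $L\le C\eta^{-D}$ classes so that any $s<s'$ in the same class satisfy
\begin{equation}
\label{eq:class}
\|\bar u_{[s,s']}\|^2\ge\|u(s)\|^2-\theta,\qquad\text{where }\theta:=4M\eta .
\end{equation}
\end{lemma}
\begin{proof}
Cover the closed unit ball by at most $C\eta^{-D}$ cubes $Q$ of diameter $\eta$. The sets $\{x\in O_R'\mid q(x)\in Q\}$ belong to a single tame family, indexed by $R$ and by the center and size of $Q$. By (F3), each is a union of at most $K_0$ sets that are $M$-quasi-convex. These pieces, together with $O_R\setminus O_R'$, cover $O_R$. Assign each $s$ to one piece that contains $\xi(s)$. This defines the classes.

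Let $s<s'$ be in the same class and put $w:=u(s)$. If $\|w\|\le2\eta$, the right-hand side of \eqref{eq:class} is nonpositive and there is nothing to prove. Otherwise the piece is one of the quasi-convex ones. On it, $\|q-w\|\le\eta$ and $\|q\|\ge\|w\|/2$. Therefore
\[
\big\|\,\|w\|^2\nabla h-w\big\|
=\|w\|^2\Big\|\frac{q}{\|q\|^2}-\frac{w}{\|w\|^2}\Big\|
=\frac{\|w\|\,\|q-w\|}{\|q\|}\le2\eta .
\]
Join $\xi(s)$ to $\xi(s')$ inside the piece by an arc of length at most $M\|\xi(s')-\xi(s)\|\le M(s'-s)$. Integrating along this arc and using $h(\xi(s))=s$, we get
\[
\big|\,\|w\|^2(s'-s)-\langle w,\xi(s')-\xi(s)\rangle\big|\le2M\eta(s'-s).
\]
Thus $\langle w,\bar u_{[s,s']}\rangle\ge\|w\|^2-2M\eta$. The inequality $\|\bar u\|^2\ge2\langle w,\bar u\rangle-\|w\|^2$ now gives \eqref{eq:class}.
\end{proof}

For a nondegenerate interval $J\subseteq I_0$, define
\[
\Delta(J):=\sup_{\operatorname{int}J}\|u\|^2-\|\bar u_J\|^2\in[0,1].
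\]
The mean of $\|u-\bar u_J\|^2$ on $J$ is at most $\Delta(J)$, so
\begin{equation}
\label{eq:L1}
\int_J\|u-\bar u_J\|\le|J|\sqrt{\Delta(J)} .
\end{equation}
In the partitions below, intervals may share endpoints, and those of length zero are discarded.

\begin{lemma}
\label{lem:halve}
Every nondegenerate interval $I\subseteq I_0$ has a partition into at most $(2L+1)^{256}$ intervals $J$ with
\[
\sum_J|J|\sqrt{\Delta(J)}\le|I|\Big(\tfrac12\sqrt{\Delta(I)}+\sqrt\theta\Big).
\]
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(I)$. If $\Delta=0$, the trivial partition works. Otherwise put
\[
\lambda_j:=\sup_{\operatorname{int}I}\|u\|^2-\frac{j\Delta}{16},\qquad j=0,\dots,256.
\]
We proceed in stages $j=1,\dots,256$. Before stage $j$, the interval $I$ is partitioned into \emph{finished} and \emph{active} intervals, and $\|u\|^2\le\lambda_{j-1}$ in the interior of each active one. At the start, $I$ itself is active.

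At stage $j$, for each active interval, let $E$ be the set of its interior points where $\|u\|^2>\lambda_j$. Suppose that $E$ is nonempty. As there are finitely many classes, one of them meets $E$ in a set $E'$ with $\inf E'=\inf E$. Declare $[\inf E',\sup E']$ finished. Repeat with the part of $E$ strictly to the right of $\sup E'$, in which that class no longer occurs. After at most $L$ steps, $E$ is covered. What remains consists of at most $L+1$ intervals, in whose interiors $\|u\|^2\le\lambda_j$. These are the new active intervals. Each stage multiplies the number of intervals by at most $2L+1$.

Let $J$ be a nondegenerate interval finished at stage $j$. Apply \eqref{eq:class} to points of $E'$ that tend to the endpoints of $J$. This gives $\|\bar u_J\|^2\ge\lambda_j-\theta$, and hence
\[
\Delta(J)\le\lambda_{j-1}-\lambda_j+\theta=\Delta/16+\theta .
\]
The finished intervals therefore contribute at most $|I|(\frac14\sqrt\Delta+\sqrt\theta)$ to the sum.

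Inside the intervals still active after the last stage, $\lambda_0-\|u\|^2\ge16\Delta$. The function $\lambda_0-\|u\|^2$ is nonnegative on $\operatorname{int}I$ and has integral at most $|I|\Delta$. So these intervals have total length at most $|I|/16$. Moreover, summing over the whole partition and using convexity of the squared norm,
\[
\sum_J|J|\Delta(J)\le|I|\lambda_0-\sum_J|J|\,\|\bar u_J\|^2\le|I|\Delta .
\]
By the Cauchy--Schwarz inequality, the active intervals contribute at most $\sqrt{(|I|/16)\,|I|\Delta}=\frac14|I|\sqrt\Delta$. Adding the two contributions proves the lemma.
\end{proof}

To prove (ii), take $\eta=\eps^2$ and $p=\lceil\log_2(1/\eps)\rceil$. Starting from $I_0$, apply Lemma \ref{lem:halve} to every interval of the current partition, $p$ times in succession. The final partition has at most $(2L+1)^{256p}\le\exp(C\log^2(1/\eps))$ intervals, and
\[
\sum_J|J|\sqrt{\Delta(J)}\le\big(2^{-p}+2\sqrt\theta\big)|I_0|\le C\eps R .
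\]
Let $a\in\R^D$. If $\langle a,\bar u_J\rangle\ge0$, the negative part of $\langle a,u\rangle$ on $J$ is at most $\|a\|\,\|u-\bar u_J\|$. Otherwise the same bound holds for the positive part. By \eqref{eq:L1}, $b_J(\langle a,\xi\rangle)\le\|a\|\,|J|\sqrt{\Delta(J)}$. Summing over $J$ and returning to the parameter $t$ proves (ii). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:growth}}

Let $A_j:=W_j\cdots W_2$ and $S_j:=W_jW_j^\top$. As in \cite{bah,ojs}, the invariants give
\begin{equation}
\label{eq:AAT}
A_jA_j^\top=S_j^{\,j-1}+O(R^{2j-4}),\qquad 2\le j\le N,
\end{equation}
with constants that are uniform over $\mathcal K$. Indeed, for $j=2$ the error is zero. If \eqref{eq:AAT} holds for some $j<N$, then substituting $S_j=W_{j+1}^\top W_{j+1}+\mathcal C_j$ gives
\[
A_jA_j^\top=(W_{j+1}^\top W_{j+1})^{j-1}+O(R^{2j-4}).
\]
Multiplying by $W_{j+1}$ on the left and by $W_{j+1}^\top$ on the right gives \eqref{eq:AAT} for $j+1$.

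Thus $S_N^{N-1}=AA^\top+E$ with $\|E\|\le CR^{2N-4}$. By \eqref{eq:flow}, $\dot W_NW_N^\top=-G\bfW^\top$. Therefore
\begin{align*}
\frac1{2N}\ddt\tr(S_N^N)
&=\tr\big(S_N^{N-1}\dot W_NW_N^\top\big)\\
&=-\tr\big(A\,(A^\top G)\,\bfW^\top\big)+\tr\big(E\dot W_NW_N^\top\big)\\
&\le CR^{N-1}\|A^\top G\|+CR^{2N-3}\|\dot W\|,
\end{align*}
where we used $\|\bfW\|\le C$ and $\|A\|\le R^{N-1}$. Integrate over $[0,T]$, and bound $\int_0^T\|\dot W\|\,\dd t$ by $CR$ using Proposition \ref{prop:mono}(i). The initial value of $\tr(S_N^N)$ is bounded on $\mathcal K$, and $\|W_N\|^{2N}\le m^{N-1}\tr(S_N^N)$. This gives \eqref{eq:growth}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:counter}}

In all three cases $g$ is tame and $C^2$, so a bounded solution converges to an equilibrium by Proposition \ref{prop:mono}(i). It therefore suffices to find a nonempty closed forward-invariant set without equilibria.

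\paragraph{(a)} Let $m=1$, $n=2$ and $Y=(1,-1)$. By symmetry, the subspace on which all neurons have the same incoming weights $(z_1,z_2)$ and the same outgoing weight $a$ is invariant. On it, $\bfW=k_1a\,(\sigma(z_1),\sigma(z_2))$. Since $\sigma$ has constant sign, $G=\bfW-Y\ne0$. At an equilibrium $A^\top G=0$, which forces $a=0$ and $g=1$. On the other hand,
\[
g=1-k_1a\big(\sigma(z_1)-\sigma(z_2)\big)+O(a^2),
\]
so $g$ takes a value $c<1$ on the subspace. The intersection of the subspace with $\{g\le c\}$ is the required set.

\paragraph{(b)} Let $m=1$, $n=2$ and $Y=(2,1)$. Since $\tanh0=0$, a neuron whose incoming and outgoing weights are all zero stays that way. We may therefore work with a single neuron. Let $a$ be its outgoing weight, write $Z=(z_1,z_2)$ and $h_i=\tanh z_i$, and put
\[
p_1:=a(2-ah_1)\sigma'(z_1),\qquad p_2:=a(ah_2-1)\sigma'(z_2).
\]
Here $\Gamma=\left[\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right]$, so the flow is
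\[
\dot z_1=p_1-2p_2,\qquad \dot z_2-\dot z_1=p_1-3p_2,\qquad \dot a=2h_1+h_2-a(h_1^2+h_2^2).
\]
Consider the closed region $\{5/4\le a\le7/4,\ z_1\ge\ell,\ z_2-z_1\ge\ell\}$ with $\ell>0$. In it,
\[
2-ah_1\ge\tfrac14,\qquad |ah_2-1|\le1,\qquad \sigma'(z_2)\le4e^{-2\ell}\sigma'(z_1).
\]
Hence $p_1>0$ and $|p_2|\le16e^{-2\ell}p_1$. For large $\ell$, both $\dot z_1$ and $\dot z_2-\dot z_1$ are positive throughout the region. Also, $\dot a$ tends to $3-2a$ uniformly as $\ell\to\infty$, so for large $\ell$ it is positive at $a=5/4$ and negative at $a=7/4$. The region is thus forward invariant and contains no equilibrium.

\paragraph{(c)} Let $m=2$. As in (b), we restrict to the invariant subspace on which only one neuron of the first hidden layer and two neurons of the second have nonzero weights. There the $i$-th column of $\bfW$ is
\[
V\begin{bmatrix}\tanh(b_1h_i)\\ \tanh(b_2h_i)\end{bmatrix},
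\]
where $V\in\R^{2\times2}$, $b_1,b_2\in\R$ and $h_1,\dots,h_n\in(-1,1)$ are arbitrary.

The function $h\mapsto c_1\tanh(b_1h)+c_2\tanh(b_2h)$ is analytic and vanishes at $0$, so it equals $1$ only on a discrete set. By (F1), this set has at most $n_0$ points, with $n_0$ independent of $b_1,b_2,c_1,c_2$. Take $n>n_0$, and let $Y$ have columns $(1,y_i)^\top$ with distinct $y_i\in(0,\tanh1)$.

If $\bfW=Y$, then the $h_i$ are distinct, and the first row contradicts the choice of $n$. So $g>0$ on the subspace. However, with $V=I$, $b_2=1$ and $\tanh h_i=y_i$, we have $\bfW\to Y$ as $b_1\to\infty$. So the infimum of $g$ on the subspace is zero.

The restriction of $g$ to the subspace has finitely many critical values. Otherwise (F1) and (F2) would give a $C^1$ curve $\omega$ of critical points with $g(\omega(v))=v$, and differentiating would give $0=1$. All these critical values are positive. For sufficiently small $c>0$, the intersection of the subspace with $\{g\le c\}$ is therefore nonempty and contains no equilibrium. \hfill$\square$

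\end{document}
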